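# Best-of-Both-Worlds Dark Pool Allocation: Tight Logarithmic Regret and the Price of Changing Volumes

Claude

*Autonomous unpublished manuscript*

## Abstract

A trader who splits an order among dark pools sees how many shares each venue executed, but not how many more it could have executed. Existing algorithms for this problem are designed either for i.i.d. liquidity or for adversarial liquidity. We give one algorithm that is near-optimal in both cases and tolerates an unknown amount of corruption.

Consider $K$ venues and orders of at most $V$ indivisible shares, with $M$ possible order sizes. The adversarial regret of the algorithm is $O(\sqrt{V(V+K)T\ln(KM)})$. For i.i.d. liquidity with gap $\Delta$ and $T\ge V$, its regret is $O((MK\ln T+V\ln(KM))/\Delta)$. Corruption adds a term that grows with the square root of the corruption level. For a fixed order size, the coefficient of $\ln T$ does not depend on $V$, and both terms of the stochastic bound are necessary. We also prove that the factor $M$ is the price of robustness: every algorithm with $O(T^\alpha)$ adversarial regret, $\alpha<1$, pays it on instances where a purely stochastic algorithm does not.

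## 1 Introduction

Dark pools are trading venues that do not display their liquidity. A trader who sends $a$ shares to a venue with liquidity $q$ executes $\min\{a,q\}$ of them and observes nothing else (Ganchev et al., 2009). A retailer who records sales but not lost demand receives the same censored feedback.

In the dark pool problem, an order arrives in each of $T$ rounds, and the agent divides it among $K$ venues in whole shares. The agent is compared with the best fixed rule that assigns the first, second and later shares of every order to venues (Agarwal et al., 2010). Its regret is the number of additional shares that this rule would have executed.

Two kinds of guarantees are known. Ganchev et al. (2009) learn a near-optimal allocation under i.i.d. liquidity, while Agarwal et al. (2010) obtain regret of order $T^{2/3}$ under arbitrary liquidity. The discrete newsvendor problem has the same divide, between logarithmic regret for stationary demand (Besbes and Muharremoglu, 2013) and $O(\sqrt{T\ln T})$ regret for arbitrary demand (Lugosi et al., 2017). A market may well be stationary most of the time and manipulated occasionally. It is therefore natural to ask whether one algorithm can attain the best rate in both environments, and degrade gracefully between them.

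General tools leave a large gap. One can regard "the $j$-th share at venue $i$" as an arm of a semi-bandit and run the algorithm of Zimmert et al. (2019) separately for each order size. This explores $KV$ arms, although it should suffice to test one extra share per venue. It also shares no information between order sizes. The main difficulty is that the location of that extra share is unknown, and it can keep moving when the liquidity is adversarial.

In this paper, we answer the question with an algorithm called *LevelFTRL*. It needs no knowledge of the horizon, the gaps or the corruption level. The table compares the bounds, up to constants.

| Method | Adversarial regret | Coefficient of $\ln T$, i.i.d. case |
|---|---|---|
| Agarwal et al. (2010) | $(VKT)^{2/3}(\ln K)^{1/3}$ | no logarithmic bound |
| Zimmert et al. (2019), one copy per order size | $V\sqrt{MKT}$ | $MKV^2/\Delta$ |
| *LevelFTRL* | $\sqrt{V(V+K)T\ln(KM)}$ | $MK/\Delta$ |
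| Lower bounds (Section 5) | $V\sqrt{T\ln K}+\sqrt{VKT}$ | $MK/\Delta$ for robust algorithms |

The answer depends on whether the order size changes. For a fixed size, both rates are attainable together, up to a factor $\sqrt{\ln K}$ in the adversarial one. For changing sizes they are not: robustness can multiply the stochastic regret by $M$, and *LevelFTRL* matches this lower bound.

## 2 Related Works

The problem lies between two lines of research, censored allocation and learning in environments of unknown type.

### 2.1 Allocation with Censored Feedback

Ganchev et al. (2009) introduce the dark pool problem and analyze an optimistic Kaplan–Meier method. Agarwal et al. (2010) formulate the adversarial version. They show that the minimax regret is $\Theta(V\sqrt{T\ln K})$ for divisible shares, and they use randomized rounding for indivisible ones. We adopt their comparator class and also round a fractional allocation. Bernasconi et al. (2022) treat stochastic order routing as a combinatorial bandit.

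For the newsvendor, Huh and Rusmevichientong (2009) use gradient methods, which need a lost-sales indicator when demand is discrete. Besbes and Muharremoglu (2013) obtain logarithmic regret without that indicator, under i.i.d. demand and a separation condition. Lugosi et al. (2017) handle arbitrary demand by weighting each observation by the inverse probability of ordering enough to see it. We use this weighting below the median allocation. Recent work also covers stochastic inventory control (Han et al., 2026) and pricing with adversarial inventory (Zhang et al., 2026).

### 2.2 Stochastic, Corrupted and Adversarial Bandits

Bubeck and Slivkins (2012) initiate the study of best-of-both-worlds bandits. Lykouris et al. (2018) introduce the corruption model, and Gupta et al. (2019) make the cost of corruption additive. Our proof uses the self-bounding argument of Wei and Luo (2018) and Zimmert and Seldin (2021), and the square-root regularizer of the latter. Zimmert et al. (2019) combine that regularizer with a Shannon-type term. For semi-bandits with $d$ arms and actions of size $k$, they obtain $O(\sqrt{kdT})$ regret and a logarithmic coefficient $O(kd/\Delta)$. Taking $d=KV$ and $k=V$ gives their row of the table.

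Entropy regularization over assignments of items to positions goes back to Helmbold and Warmuth (2009). Estimating a convex loss from below, with the right value on average at the played point, is in the spirit of Bubeck et al. (2017). Tsuchiya et al. (2023) give best-of-both-worlds algorithms for partial monitoring, with bounds polynomial in the number of actions, which is exponential here.

We know of no earlier best-of-both-worlds bound for censored allocation with the optimal logarithmic coefficient, and of no earlier lower bound on the price of changing volumes.

## 3 Problem Setup

There are $K\ge2$ venues and a known set $\mathcal M$ of $M$ positive integers, the possible volumes. Let $V=\max\mathcal M$. The allocations of volume $m$ are $\mathcal A_m=\{a\in\mathbb Z_{\ge0}^K:\sum_i a_i=m\}$. We call $(i,j)\in[K]\times[V]$ a *unit* and $s\in\{0,\dots,V-1\}$ a *level*.

Round $t$ proceeds as follows.

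- The environment reveals a volume $V_t\in\mathcal M$.
- It fixes hidden marginal losses $0\le z_{t,i}(1)\le\dots\le z_{t,i}(V)\le1$ for every venue $i$.
- The agent draws $a_t\in\mathcal A_{V_t}$ and loses $f_t(a_t)$, where $f_t(a)=\sum_i\sum_{j\le a_i}z_{t,i}(j)$.
- The agent observes $z_{t,i}(j)$ for all $j\le a_{t,i}$.

The environment may use the whole past, but not the agent's random draws in the current round. Dark pools with integer liquidities $q_{t,i}$ correspond to $z_{t,i}(j)=\mathbb I\{q_{t,i}<j\}$. Then $f_t$ counts unexecuted shares, and the feedback is equivalent to $\min\{a_{t,i},q_{t,i}\}$.

A *nested rule* $u$ specifies $u(m)\in\mathcal A_m$ for each $m\in\mathcal M$, with every coordinate nondecreasing in $m$. These are the comparators of Agarwal et al. (2010). The (pseudo-)regret is
$$R_T=\max_{u\text{ nested}}\ \mathbb E\sum_{t=1}^T\big(f_t(a_t)-f_t(u(V_t))\big).$$

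In a *corrupted stochastic* environment, clean marginal losses are drawn after $V_t$ is chosen. They come from a fixed distribution with means $\mu_i(j)$, independently of everything before, and may be correlated across venues. An adversary sees them and replaces them by any valid $z_t$. Writing $f_t^\circ$ for the clean loss, the corruption level is
$$C=\mathbb E\sum_{t=1}^T\max_{a\in\mathcal A_{V_t}}|f_t(a)-f^\circ_t(a)|.$$
For dark pools, $C$ is at most the expected number of shares of liquidity added or removed. The volumes remain adversarial even when $C=0$.

The next assumption is used only for the logarithmic bounds.

**Assumption 1.** For every $m\in\mathcal M$, the mean clean loss $\bar f(a)=\sum_i\sum_{j\le a_i}\mu_i(j)$ has a unique minimizer $u^*(m)$ in $\mathcal A_m$.

The rule $u^*$ is nested, because $u^*(m)$ consists of the $m$ units of smallest mean, with ties broken toward smaller $j$. Define the gaps
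$$\Delta_{m,i}=\min\{\bar f(a)-\bar f(u^*(m)):a\in\mathcal A_m,\ a_i>u_i^*(m)\},\qquad \Delta=\min_{m,i}\Delta_{m,i}\in(0,1],$$
where $\min\emptyset=\infty$. The *clean regret* is $\bar R_T=\mathbb E\sum_t(\bar f(a_t)-\bar f(u^*(V_t)))$.

## 4 Algorithms

The agent keeps a weight $y_{ij}\in(0,1)$ on every unit, with total weight equal to the volume. Two obstacles separate this from a semi-bandit algorithm. First, the weights cannot in general be realized as inclusion probabilities, since a unit is played only together with all earlier units at its venue. Second, a square-root regularizer on every unit would keep exploring all $KV$ of them.

Sections 4.1 and 4.2 address the first obstacle. Section 4.3 addresses the second, by strengthening the square-root regularizer at no more than one level per venue in each round. We omit the round index until then.

### 4.1 The Balanced Rounding Procedure

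For each venue, define the total weight, the weight above $r\in[0,V]$, and the displacement:
$$x_i=\sum_jy_{ij},\qquad g_i(r)=\int_r^Vy_{i,\lceil v\rceil}\,dv,\qquad w_i=g_i(x_i).$$
For a level $s$ we have $g_i(s)=\sum_{j>s}y_{ij}$. The displacement measures how far the weights are from filling a prefix.

Rounding $x$ directly could give a deterministic allocation even when the weights are very uncertain. The regret would then say nothing about that uncertainty, and the self-bounding argument would fail. We therefore move every venue but one by its displacement, and then apply systematic sampling (Madow, 1949).

> **Algorithm 1: Balanced Rounding (BR)**
>
> **Input:** $y\in(0,1)^{K\times V}$ with total $m\in\mathcal M$.
> 1. Choose $i^\circ\in\arg\max_iw_i$.
> 2. For each $i\ne i^\circ$ in turn, set $d_i=-w_i$ if the sum of the $d$'s chosen so far is positive, and $d_i=w_i$ otherwise.
> 3. Set $d_{i^\circ}=-\sum_{i\ne i^\circ}d_i$.
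> 4. Draw independent uniform $\xi\in\{-1,1\}$ and $U\in[0,1)$. Let $S_i=\sum_{k\le i}(x_k+\xi d_k)$.
> 5. Output $a_i=\lfloor S_i+U\rfloor-\lfloor S_{i-1}+U\rfloor$.

The following quantities are computable from $y$:
$$\pi_i(s)=\Pr(a_i>s),\qquad c_i=\min\{s\in\{0,\dots,V\}:\pi_i(s)\le\tfrac12\},\qquad D_i=\mathbb E|a_i-c_i|.$$
Let $D=\sum_iD_i$. Since $c_i$ is a median, $D_i\le\mathbb E|a_i-k|$ for every $k$.

A level $s$ is *thin* for venue $i$ if $\pi_i(s)>0$ and $g_i(s)\le1/2$. These are the only levels at which the estimator below can be large.

### 4.2 The Level-wise Loss Estimator

Let $\theta_i(s)=z_i(s+1)-z_i(s)$, with $z_i(0)=0$. These increments are nonnegative, sum to at most one at each venue, and satisfy
$$f(a)=\sum_{i,s}\theta_i(s)(a_i-s)^+.$$
The increment $\theta_i(s)$ is observed whenever $a_i>s$. We estimate the marginal losses by
$$\hat z_{ij}=\sum_{s<j}\theta_i(s)W_{is},\qquad W_{is}=\begin{cases}\mathbb I\{a_i>s\}/\pi_i(s),&s<c_i,\\[2pt](a_i-s)^+/g_i(s),&s\ge c_i.\end{cases}\tag{1}$$
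Below the median, this is ordinary importance weighting. From the median upward, the loss actually incurred at level $s$ is spread over all the weight above $s$. One observation thus informs every later unit at the venue.

### 4.3 The *LevelFTRL* Algorithm

To share information between volumes, we give each unit a distribution $p_{ij}$ on $\mathcal M\cup\{\infty\}$. It describes the smallest volume at which the unit is used. Put
$$y^m_{ij}(p)=\sum_{m'\le m}p_{ij}(m'),\qquad g^m_{is}(p)=\sum_{j>s}y^m_{ij}(p).$$
Let $\mathcal P$ be the set of all $p$ with $\sum_{i,j}y^m_{ij}(p)=m$ for every $m\in\mathcal M$. Let $\mathrm{Ent}(p)$ be the sum of the Shannon entropies of the $p_{ij}$, and set
$$A=V\ln(eKM).$$

Every triple $(m,i,s)$ has a counter $n(m,i,s)$. With the counters at the start of round $t$, the regularizer is
$$\psi_t(p)=-\beta_t\,\mathrm{Ent}(p)-\sum_{m,i,s}\gamma\big(n(m,i,s)\big)\,\varphi\big(g^m_{is}(p)\big).$$
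Here $\gamma(n)=\min\{n,\sqrt n\}$, and $\varphi(g)=2\sqrt g-g$ for $g\le1$ and $\varphi(g)=1$ for $g\ge1$. The function $\varphi$ is concave, and continuously differentiable on $(0,\infty)$.

> **Algorithm 2: LevelFTRL**
>
> **Initialization:** all counters are $0$, and $B_0=G_0=0$.
>
> **For** $t=1,2,\dots$:
> 1. Set $o_t=\mathbb I\{B_{t-1}>\sqrt{AKt}\}$ and $\beta_t=8\sqrt{1+(G_{t-1}+Ko_t)/A}$.
> 2. Compute $p_t=\arg\min_{p\in\mathcal P}\ \sum_{\tau<t}\langle\hat z_\tau,y^{V_\tau}(p)\rangle+\psi_t(p)$.
> 3. Receive $V_t$, set $y_t=y^{V_t}(p_t)$, and play $a_t=\mathrm{BR}(y_t)$.
> 4. Form $\hat z_t$ by (1). Set $G_t=G_{t-1}+D^{(t)}+Ko_t$, where $D^{(t)}$ is this round's value of $D$.
> 5. Set $B_t=B_{t-1}$. If $o_t=0$, then for each venue $i$ with a thin level $s$:
>     - let $n=n(V_t,i,s)$ and $\rho=\pi_i(s)/g_i(s)$;
>     - let $\kappa=\rho$ if $n<1$, and $\kappa=\rho\sqrt{g_i(s)/n}$ otherwise;
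>     - add $\kappa$ to $B_t$, and add $\rho$ to $n(V_t,i,s)$.

A counter grows only while its level is thin. The variable $B_t$ records the total cost of the square-root terms. When this cost exceeds the adversarial budget $\sqrt{AKt}$, the counters pause and the entropy term absorbs the thin levels.

Step 2 is a convex program in $KV(M+1)$ variables, and the other steps are explicit. As is usual for follow-the-regularized-leader, we analyze the exact minimizer.

## 5 Theoretical Analysis

This section states the results. All proofs are in the Appendix.

### 5.1 Regret Analysis of LevelFTRL

We start with the properties of the rounding procedure.

**Lemma 1.** *BR outputs $a\in\mathcal A_m$ with $\mathbb Ea_i=x_i$. For every venue $i$:*

*(a) Every level $s$ satisfies $\mathbb E(a_i-s)^+\le g_i(s)$ and $(a_i-s)^+\le\lceil2g_i(s)\rceil$.*

*(b) If $i\ne i^\circ$, then $\sum_jy_{ij}(1-y_{ij})\le2D_i$.*

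*(c) At most one level is thin. If $s$ is thin, then $a_i\le s+1$, $\pi_i(s)\le g_i(s)$, and $\mathbb E|a_i-k|\ge|s-k|/2$ for every integer $k$.*

The estimator overstates the agent's own loss. The next lemma shows that this excess pays for part of the variance, and that the rest is controlled by $D$. We write $\mathrm{kl}$ for the Bernoulli relative entropy.

**Lemma 2.** *Fix $y$ and the losses. Then $\mathbb E\hat z_{ij}\le z_i(j)$ and $J:=\mathbb E[\langle\hat z,y\rangle-f(a)]\ge0$. Let $\hat z^{(1)}=\hat z$, and let $\hat z^{(0)}$ be $\hat z$ with the terms of the thin levels deleted. For $o\in\{0,1\}$ and $\beta\ge8$,*
$$\mathbb E\sup_{y'}\Big\{\langle\hat z^{(o)},y-y'\rangle-\beta\sum_{i,j}\mathrm{kl}(y'_{ij},y_{ij})\Big\}\le J+\frac{40D+Ko}{\beta},$$
*where $y'$ ranges over the points of $[0,1]^{K\times V}$ with the same total as $y$.*

This gives a regret bound in terms of two quantities that the algorithm tracks.

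**Lemma 3.** *In every environment,*
$$R_T\le8A+18\,\mathbb E\sqrt{A\textstyle\sum_tD^{(t)}}+21\,\mathbb EB_T.$$

It remains to bound $B_T$. Let $\mathbb E_t$ denote expectation over the agent's draws in round $t$ alone.

**Lemma 4.** *We always have $B_T\le\sqrt{AKT}+K$. Moreover, for any nested rule $u$, let*
$$X_{m,i}=\sum_{t:V_t=m}\mathbb E_t|a_{t,i}-u_i(m)|,\qquad X^+_{m,i}=\sum_{t:V_t=m}\mathbb E_t(a_{t,i}-u_i(m))^+.$$
*Then*
$$B_T\le\sum_{m,i}\Big(2+\sqrt{2X^+_{m,i}\ln T}+6\sqrt{X_{m,i}\ln(eV)}\Big).$$

For each pair $(m,i)$, only the level $u_i(m)$ contributes a factor $\ln T$. Our main theorem follows.

**Theorem 5.** *LevelFTRL satisfies both of the following for every $T$.*

*(a) In every environment, $R_T=O\big(\sqrt{V(V+K)T\ln(KM)}\big)$.*

*(b) In a corrupted stochastic environment satisfying Assumption 1,*
$$R_T=O\big(Q+\sqrt{QC}\big)\qquad\text{and}\qquad\bar R_T=O(Q+C),$$
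*where*
$$Q=\sum_{m\in\mathcal M}\sum_{i=1}^K\frac{\ln T}{\Delta_{m,i}}+\frac{V\ln(eKM)+MK\ln(eV)}{\Delta}.$$
*The hidden constants are universal.*

### 5.2 Lower Bounds

A stochastic algorithm can reuse at one volume what it has learned at another, so the sum over $m$ in $Q$ may look wasteful. A robust algorithm cannot avoid it. A comparator that first uses venue $i$ at volume $m$ loses nothing from that venue's poor record at smaller volumes, so the venue has to be tested again.

**Theorem 6.** *Fix $\mathcal M$ and $\Delta_2,\dots,\Delta_K\in(0,1/4]$. Let the liquidities be independent: venue 1 has liquidity $V$ with probability $1/2$, venue $i\ge2$ has liquidity $1$ with probability $1/2-\Delta_i$, and otherwise the liquidity is $0$. Present the volumes in increasing order, each for $T/M$ rounds, where $M$ divides $T$. On this instance, $\Delta_{m,i}=\Delta_i$ for $i\ge2$, and the following hold.*

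*(a) Any algorithm with regret at most $\mathcal R$ against every oblivious adversary has*
$$R_T\ge M\sum_{i=2}^K\frac1{16\Delta_i}\ln\frac{\Delta_iT}{8M\mathcal R}.$$

*(b) For $T\ge\max\{V,2\}$, an optimistic algorithm has $R_T=O\big(\sum_{i\ge2}\ln T/\Delta_i+KV\ln T\big)$. The same algorithm has logarithmic regret on every uncorrupted instance satisfying Assumption 1.*

If $\mathcal R=O(T^\alpha)$ with $\alpha<1$, part (a) matches the coefficient of $\ln T$ in Theorem 5 up to a factor $O(1/(1-\alpha))$. When all $\Delta_i\le1/V$ and $T$ is large, parts (a) and (b) differ by a factor of order $M$.

The term $V\ln K/\Delta$ and the growth $\sqrt C$ are also needed. The next theorem adapts the lower bounds for experts of Mourtada and Gaïffas (2019) and Ito (2021).

**Theorem 7.** *Let $\mathcal M=\{V\}$, $\Delta\in(0,1/4]$ and $T\ge n_0:=\ln K/(8\Delta^2)$. For every algorithm, there is an uncorrupted dark pool instance with gap $\Delta$ on which*
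$$R_T\ge \frac{V\ln K}{51\Delta}.$$
*For every integer $n\in[n_0,T]$, there is also an instance with gap $\Delta$ and corruption at most $C_n=V\Delta n$ on which $R_T\ge\frac1{18}\sqrt{C_nV\ln K/\Delta}$.*

### 5.3 Discussions

We examine the bounds in several special cases.

- **Fixed volume.** For $M=1$ and $T\ge\max\{V,2\}$, the stochastic regret is $O((K\ln T+V\ln K)/\Delta)$. By Theorems 6 and 7, neither term can be improved for large $T$.

- **Arbitrary volumes.** For $\mathcal M=[V]$ and large $T$, the best worst-case regret over instances with gap $\Delta\le1/4$, among algorithms with $O(\sqrt T)$ adversarial regret, is $\Theta(VK\ln T/\Delta)$.

- **Adversarial liquidity.** Agarwal et al. (2010) give the lower bound $\Omega(V\sqrt{T\ln K})$. Liquidities in $\{0,1\}$ give the semi-bandit problem of choosing $V$ of $K$ arms. Its regret is $\Omega(\sqrt{VKT})$ when $K/V\ge8$ is an integer and $T\ge K$ (Lattimore et al., 2018, Theorem 2). Hence Theorem 5(a) is optimal up to $O(\sqrt{\ln(KM)})$ for large $T$.

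- **Censored newsvendor.** Let the stock lie in $\{0,\dots,V\}$, with overage cost $h$ and underage cost $b$. Take one venue whose liquidity is the demand, and a second with constant marginal loss $b/(h+b)$ for the units not ordered. Then $(h+b)f_t$ equals the newsvendor cost up to a term independent of the action. In units of $h+b$, a single policy has regret $O(V\sqrt T)$ for arbitrary demand and $O((\ln T+V)/\Delta)$ for i.i.d. demand. It needs no lost-sales indicator. For this action set, the first bound also removes the factor $\sqrt{\ln T}$ of Lugosi et al. (2017).

We do not claim that the $T$-independent terms $V\ln M/\Delta$ and $MK\ln(eV)/\Delta$ are necessary. Theorem 7 matches the corruption term only in its $V\ln K$ part.

## 6 Conclusion

We have given one algorithm for censored allocation of indivisible units that is near-minimax against adversaries, has the optimal logarithmic coefficient among robust algorithms, and tolerates unknown corruption. We have also shown that, with changing volumes, robustness can cost a factor equal to the number of distinct volumes. Natural next steps are to remove the uniqueness assumption and to adapt to the variance of the liquidity.

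# Appendix

## A Proof of Lemma 1

The running sum in Step 2 of BR never exceeds $\max_iw_i$ in absolute value. Hence $|d_i|\le w_i$ for every $i$, and $\sum_id_i=0$.

Fix a venue and drop its index. Let
$$h(r)=\int_0^r(1-y_{\lceil v\rceil})\,dv=g(r)+r-x.$$
Then $w=g(x)=h(x)\le\min\{V-x,x\}$, so $\tilde x=x+\xi d$ lies in $[0,V]$. Given $\xi$, Step 5 returns $\lfloor\tilde x\rfloor$ or $\lceil\tilde x\rceil$, with mean $\tilde x$. The outputs of all venues telescope to $m$. This proves the first sentence of the lemma.

**(a)** The function $g$ is nonnegative, nonincreasing and 1-Lipschitz, and $h\ge0$. Therefore
$$g(s)\ge\max\{w,x-s\}\quad(s\le x),\qquad g(s)\ge(x+w-s)^+\quad(s\ge x).\tag{2}$$
The map $v\mapsto(v-s)^+$ is convex, and linear between consecutive integers. Thus
$$\mathbb E(a-s)^+=\mathbb E(\tilde x-s)^+\le\tfrac12(x+w-s)^++\tfrac12(x-w-s)^+.$$
The right side equals $x-s$ if $s\le x-w$. It is at most $w$ if $x-w\le s\le x$, and at most $(x+w-s)^+$ if $s\ge x$. In each case, (2) bounds it by $g(s)$.

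Inequality (2) also gives $(x+w-s)^+\le2g(s)$. Since $a\le\lceil x+w\rceil$, the second claim follows.

**(b)** Splitting the integral of $y(1-y)$ at $x$ gives $\sum_jy_j(1-y_j)\le h(x)+g(x)=2w$. For a venue other than $i^\circ$, Jensen's inequality gives $\mathbb E|a-c|\ge\mathbb E|\tilde x-c|\ge|d|=w$.

**(c)** Let $s$ be thin. By (a), $a\le s+1$ and $\pi(s)=\mathbb E(a-s)^+\le g(s)\le1/2$. Since $\pi(s)>0$, the largest value in the support of $a$ is $s+1$, which determines $s$.

Also, $\pi(s)>0$ forces $x+|d|>s$, so $\Pr(a\ge s)\ge1/2$. Together with $\Pr(a\le s)\ge1/2$, this gives $\mathbb E|a-k|\ge|s-k|/2$ on either side of $s$. ∎

## B Proof of Lemma 2

**Bias.** We have $\mathbb EW_{is}=1$ for $s<c_i$. For $s\ge c_i$, Lemma 1(a) gives $\mathbb EW_{is}\le1$. Hence $\mathbb E\hat z_{ij}\le z_i(j)$.

Since $\langle\hat z,y\rangle=\sum_{i,s}\theta_i(s)W_{is}g_i(s)$, we get $J=\sum_iJ_i$, where
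$$J_i=\sum_{s<c_i}\theta_i(s)\big(g_i(s)-\mathbb E(a_i-s)^+\big)\ge0.$$
Let $h_i(s)=\sum_{j\le s}(1-y_{ij})$. As $\mathbb Ea_i=x_i$, we have $g_i(s)-\mathbb E(a_i-s)^+=h_i(s)-\mathbb E(s-a_i)^+$. Consequently,
$$\sum_{s<c_i}\theta_i(s)h_i(s)\le J_i+\mathbb E(c_i-a_i)^+.\tag{3}$$

**A scalar bound.** For $v\in(0,1)$ and $Y\sim\mathrm{Bernoulli}(v)$, the variational formula for relative entropy gives
$$\Lambda(\ell,v):=\sup_{v'\in[0,1]}\Big\{\ell(v-v')-\frac\beta2\mathrm{kl}(v',v)\Big\}=\frac\beta2\ln\mathbb Ee^{-2\ell(Y-v)/\beta}.$$
Use $\ln(1+r)\le r$, with $e^r\le1+r+r^2$ for $|r|\le1$ and $e^{-r}\le1-r+r^2/2$ for $r\ge0$. This yields
$$\Lambda(\ell,v)\le\frac{2v(1-v)\ell^2}\beta\quad(|\ell|\le2),\qquad\Lambda(\ell,v)\le\frac{v\ell^2}\beta\quad(\ell\ge0).\tag{4}$$

**Decomposition.** Write $\hat z^{(o)}_{ij}=b_i-\ell^-_{ij}+\ell^+_{ij}$, where
$$b_i=\sum_{s<c_i}\theta_i(s)W_{is},\qquad\ell^-_{ij}=\sum_{j\le s<c_i}\theta_i(s)W_{is},\qquad\ell^+_{ij}=\sum_{c_i\le s<j}\theta_i(s)W_{is}.$$
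A thin level has $\pi_i(s)\le1/2$, so it is at least $c_i$. It is omitted from the last sum when $o=0$. Since $W_{is}\le2$ for $s<c_i$, we have $0\le\ell^-_{ij}\le b_i\le2$.

The vectors $y$ and $y'$ have the same total, so we may subtract $b_{i^\circ}$ from every coordinate of $\hat z^{(o)}$. The supremum in the lemma is then at most
$$\sum_{i,j}\Lambda(b_i-b_{i^\circ}-\ell^-_{ij},\,y_{ij})+\sum_{i,j}\Lambda(\ell^+_{ij},\,y_{ij}).$$

**The first sum.** Its first arguments lie in $[-2,2]$. By (4) and Lemma 1(b), venue $i$ contributes at most
$$\frac4\beta\sum_jy_{ij}(1-y_{ij})\big[(b_i-b_{i^\circ})^2+(\ell^-_{ij})^2\big]\le\frac4\beta\Big[8D_i+2\sum_{s<c_i}\theta_i(s)W_{is}h_i(s)\Big].$$
This also holds for $i=i^\circ$, where the first square vanishes. By (3), the expectation is at most
$$\big(32D_i+8J_i+8\,\mathbb E(c_i-a_i)^+\big)/\beta.$$

**The second sum.** By (4), Cauchy–Schwarz and $\sum_s\theta_i(s)\le1$, venue $i$ contributes at most $\beta^{-1}\sum_s\theta_i(s)W_{is}^2g_i(s)$. The sum is over the levels retained in $\ell^+$.

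If $s\ge c_i$ is not thin, then either $W_{is}=0$ almost surely or $g_i(s)>1/2$. In the latter case, Lemma 1(a) gives $W_{is}\le4$, and so $W_{is}^2g_i(s)\le4(a_i-c_i)^+$. If $s$ is thin, then $\mathbb EW_{is}^2g_i(s)=\pi_i(s)/g_i(s)\le1$. The expected contribution is therefore at most
$$\big(4\,\mathbb E(a_i-c_i)^++o\big)/\beta.$$

The two contributions total at most $(40D_i+8J_i+o)/\beta$. Sum over $i$ and use $\beta\ge8$. ∎

## C Proof of Lemma 3

**Preliminaries.** For $p\in\mathcal P$, the average of the $KV$ distributions $p_{ij}$ puts mass $1/K$ on $\mathcal M$. Its entropy is at most $\ln(eKM)/K$. By concavity, $0\le\mathrm{Ent}(p)\le A$.

Giving every unit this average distribution yields a point of $\mathcal P$ with positive coordinates. The entropy has infinite inward slope at the boundary, and the other terms of the objective are finite and convex. Hence $p_t$ has positive coordinates, and $y_t$ is a valid input for BR.

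Fix a nested rule $u$. Let $p^u_{ij}$ be the point mass at the smallest $m$ with $u_i(m)\ge j$, or at $\infty$ if there is none. Then $p^u\in\mathcal P$ and $y^m_{ij}(p^u)=\mathbb I\{j\le u_i(m)\}$.

**Telescoping.** Let $L_t(p)=\langle\hat z_t,y^{V_t}(p)\rangle$ and $F_t=\sum_{\tau<t}L_\tau+\psi_t$. The sequence $\beta_t$ is nondecreasing. For this proof only, define $\psi_{T+1}$ and $p_{T+1}$ using $\beta_{T+1}=\beta_T$.

Let $\mathcal D_t$ be the Bregman divergence of $\psi_t$ at $p_{t+1}$ with base point $p_t$. Optimality of $p_t$ gives $F_t(p_{t+1})\ge F_t(p_t)+\mathcal D_t$.

For a triple $\nu=(V_t,i,s)$ updated in round $t$, let $\varepsilon_\nu$ be the increase of $\gamma(n(\nu))$, and put $g'_\nu=g^{V_t}_{is}(p_{t+1})$. Then
$$F_{t+1}(p_{t+1})\ge F_t(p_t)+\mathcal D_t+L_t(p_{t+1})-(\beta_{t+1}-\beta_t)A-\sum_\nu\varepsilon_\nu\varphi(g'_\nu).$$
We have $F_1(p_1)\ge-\beta_1A$. Since $\psi_{T+1}\le0$, we also have $F_{T+1}(p_{T+1})\le\sum_tL_t(p^u)$. Summing over $t$ gives
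$$\sum_t\big(L_t(p_t)-L_t(p^u)\big)\le A\beta_T+\sum_tZ_t,\tag{5}$$
where
$$Z_t=L_t(p_t)-L_t(p_{t+1})-\mathcal D_t+\sum_\nu\varepsilon_\nu\varphi(g'_\nu).$$

**Splitting $Z_t$.** Put $y'=y^{V_t}(p_{t+1})$. By data processing, the entropy part of $\mathcal D_t$ is at least $\beta_t\sum_{i,j}\mathrm{kl}(y'_{ij},y_{t,ij})$. Every other part is nonnegative.

Consider an updated triple $\nu$. Write $n$ for its counter before the update, and set $g=g_i(s)\le1/2$ and $r=\sqrt{\min\{g'_\nu,1\}}$. If $g'_\nu\le1$, the Bregman divergence of $-\varphi$ at $g'_\nu$ with base point $g$ equals $(r-\sqrt g)^2/\sqrt g$. If $g'_\nu>1$, it is at least this value.

Hence $Z_t$ is at most the supremum in Lemma 2, with $o=o_t$ and $\beta=\beta_t$, plus $\sum_\nu Y_\nu$, where
$$Y_\nu=\theta W(g-r^2)+\varepsilon_\nu\varphi(r^2)-\gamma(n)\frac{(r-\sqrt g)^2}{\sqrt g}.$$
Here $\theta=\theta_i(s)$ and $W=W_{is}$. By Lemma 1(c), $\mathbb E_tW=\mathbb E_tW^2g=\rho\le1$. Note that $\varepsilon_\nu$ does not depend on the draws of round $t$.

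*Case $n<1$.* The function $\gamma$ is 1-Lipschitz, so $\varepsilon_\nu\le\rho$. Thus $\mathbb E_tY_\nu\le\rho g+\rho\le3\kappa$.

*Case $n\ge1$.* Now $\gamma(n)=\sqrt n$ and $\varepsilon_\nu\le\rho/(2\sqrt n)$. Let $\delta=\sqrt g-r$. Using $g-r^2\le2\sqrt g\,\delta$ and $\varphi(r^2)\le2r$, and then maximizing over $\delta$, we get
$$Y_\nu\le2\varepsilon_\nu\sqrt g+2(\theta W\sqrt g-\varepsilon_\nu)\delta-\sqrt{n/g}\,\delta^2\le2\varepsilon_\nu\sqrt g+(W^2g+\varepsilon_\nu^2)\sqrt{g/n}.$$
Thus $\mathbb E_tY_\nu\le\frac94\rho\sqrt{g/n}\le3\kappa$.

Let $J^{(t)}$ be the value of $J$ in round $t$. With Lemma 2, we conclude that
$$\mathbb E_tZ_t\le J^{(t)}+\frac{40D^{(t)}+Ko_t}{\beta_t}+3(B_t-B_{t-1}).$$

**Summation.** Lemma 2 also gives
$$\mathbb E_tf_t(a_t)-f_t(u(V_t))\le\mathbb E_t[L_t(p_t)-L_t(p^u)]-J^{(t)}.$$
When we combine this with (5), the terms $J^{(t)}$ cancel:
$$R_T\le\mathbb E\Big[A\beta_T+40\sum_t\frac{G_t-G_{t-1}}{\beta_t}+3B_T\Big].$$
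Since $D^{(t)}\le\sum_i\mathbb E_ta_{t,i}\le V\le A$, we have $\beta_t\ge8\sqrt{G_t/A}$. The middle term is therefore at most $10\sqrt{AG_T}$. Also, $A\beta_T\le8A+8\sqrt{AG_T}$.

If $t'$ is the last round up to $T$ with $o_{t'}=1$, then $AK\sum_to_t\le AKt'<B_T^2$. Whether or not such a round exists,
$$\sqrt{AG_T}\le\sqrt{A\textstyle\sum_tD^{(t)}}+B_T.$$
Substituting these bounds proves the lemma. ∎

## D Proof of Lemma 4

The variable $B$ increases in round $t$ only if $B_{t-1}\le\sqrt{AKt}$. It then increases by at most $K$, since each venue has at most one thin level and $\kappa\le1$. This proves the first claim.

For the second claim, fix $(m,i)$ and put $k=u_i(m)$. We bound the charges $\kappa$ of the triples $(m,i,s)$.

**Levels $s\ne k$.** Let $N_s$ be the number of updates of the triple. Since $\rho\le1$ and $g_i(s)\le1/2$, both cases in the definition of $\kappa$ satisfy $\kappa\le\sqrt2\,\rho/\sqrt{n+\rho}$. The final counter is at most $N_s$, so the charges sum to at most $2\sqrt{2N_s}\le3\sqrt{N_s}$.

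By Lemma 1(c), $\sum_{s\ne k}|s-k|N_s\le2X_{m,i}$. Cauchy–Schwarz now gives
$$3\sum_{s\ne k}\sqrt{N_s}\le3\sqrt{2X_{m,i}\sum_{s\ne k}\frac1{|s-k|}}\le6\sqrt{X_{m,i}\ln(eV)}.$$

**The level $s=k$.** This level exists when $k<V$. The updates with $n<1$ have total charge at most $2$. For the remaining updates, $\kappa=\sqrt{\rho/n}\,\sqrt{\pi_i(k)}$. Over these updates,
$$\sum\frac\rho n\le2\sum\frac\rho{n+\rho}\le2\sum\ln\frac{n+\rho}n\le2\ln T,\qquad\sum\pi_i(k)\le X^+_{m,i}.$$
By Cauchy–Schwarz, their total charge is at most $\sqrt{2X^+_{m,i}\ln T}$. Summing over $(m,i)$ completes the proof. ∎

## E Proof of Theorem 5

**(a)** Combine Lemmas 3 and 4 with $D^{(t)}\le V$ and the trivial bound $R_T\le VT$:
$$R_T\le\min\{VT,\,8A+21K\}+18\sqrt{AVT}+21\sqrt{AKT}.$$
The minimum is at most $\sqrt{VT(8A+21K)}\le\sqrt{21A(V+K)T}$, because $V\le A$. This proves (a).

**(b)** Fix $m$, write $u=u^*(m)$, and take $a\in\mathcal A_m$. Pair each unit $(i,j)$ with $u_i<j\le a_i$ with a distinct unit $(k,j')$ with $a_k<j'\le u_k$. The two sets have equal size, and $k\ne i$ in every pair. Monotonicity gives
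$$\mu_i(j)-\mu_k(j')\ge\mu_i(u_i+1)-\mu_k(u_k)\ge\Delta_{m,i},$$
because the middle expression is the cost of moving one share of $u$ from $k$ to $i$. Therefore
$$\bar f(a)-\bar f(u)\ge\sum_i\Delta_{m,i}(a_i-u_i)^+\ge\frac\Delta2\|a-u\|_1.\tag{6}$$
Pairs $(m,i)$ with $\Delta_{m,i}=\infty$ always have $(a_i-u_i)^+=0$, and we omit them from sums weighted by the gaps.

Apply Lemma 4 to $u^*$. The median property and (6) give
$$\mathbb E\sum_tD^{(t)}\le\mathbb E\sum_{m,i}X_{m,i}\le\frac{2\bar R_T}\Delta,\qquad\mathbb E\sum_{m,i}\Delta_{m,i}X^+_{m,i}\le\bar R_T.$$
By Lemmas 3 and 4, Jensen's inequality and Cauchy–Schwarz,
$$R_T\le8A+42MK+\sqrt{2\bar R_T}\left(18\sqrt{\frac A\Delta}+21\sqrt{\sum_{m,i}\frac{\ln T}{\Delta_{m,i}}}+126\sqrt{\frac{MK\ln(eV)}\Delta}\right).$$
Since $\Delta\le1$, another application of Cauchy–Schwarz yields
$$R_T\le42Q+183\sqrt{Q\bar R_T}.\tag{7}$$

The clean losses of round $t$ are independent of $(V_t,a_t)$, and $u^*$ is nested. Hence $\bar R_T\le R_T+2C$. With (7), this gives
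$$\bar R_T\le42Q+2C+183\sqrt{Q\bar R_T},$$
so $\bar R_T=O(Q+C)$. Substituting into (7) gives $R_T=O(Q+\sqrt{QC})$. ∎

## F Proof of Theorem 6

Every unit at venue 1 has mean loss $1/2$. At venue $i\ge2$, the first unit has mean loss $1/2+\Delta_i$ and the others have mean loss $1$. So the optimal rule uses only venue 1, and $\Delta_{m,i}=\Delta_i$.

**(a)** Let $n=T/M$. Let $N_{m,i}$ count the rounds of volume $m$ with $a_{t,i}\ge1$. By (6),
$$\sum_m\sum_{i\ge2}\Delta_i\,\mathbb EN_{m,i}\le R_T\le\mathcal R.\tag{8}$$

Fix $m$ and $i\ge2$, and define a second environment with law $\Pr'$. It agrees with the first before the block of volume $m$. Within that block, the only change is that venue $i$ has liquidity $1$ with probability $1/2+\Delta_i$. After the block, all liquidities equal $V$. This environment is a mixture of oblivious sequences, so the regret in it is at most $\mathcal R$.

Consider the nested rule that sends the $m$-th share to venue $i$ and all others to venue 1. In the second environment, it minimizes the expected loss in every round. Within the block, it beats every allocation with $a_i=0$ by at least $\Delta_i$. Thus $\Delta_i\,\mathbb E'[n-N_{m,i}]\le\mathcal R$. With (8) and Markov's inequality,
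$$\Pr(N_{m,i}\ge n/2)+{\Pr}'(N_{m,i}<n/2)\le\frac{4\mathcal R}{n\Delta_i}.$$

The Bretagnolle–Huber inequality states that $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$ for any two laws and any event $E$ (Lattimore and Szepesvári, 2020, Theorem 14.2). We apply it to the observed history up to the end of the block. By the chain rule, the relative entropy is
$$\mathbb EN_{m,i}\cdot\mathrm{kl}(\tfrac12-\Delta_i,\tfrac12+\Delta_i)\le16\Delta_i^2\,\mathbb EN_{m,i}.$$
Hence $\mathbb EN_{m,i}\ge(16\Delta_i^2)^{-1}\ln\big(n\Delta_i/(8\mathcal R)\big)$. Substituting into (8) proves (a).

**(b)** We use the exchange argument for matroid bandits (Kveton et al., 2014). A unit observed $n$ times has a lower confidence bound equal to its empirical mean minus $\sqrt{2\ln T/n}$, or $-\infty$ if $n=0$. The index of $(i,j)$ is the largest of these bounds over the units $(i,j')$ with $j'\le j$. The algorithm plays the $V_t$ units of smallest index, breaking ties toward smaller $j$. These units form an allocation.

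By Hoeffding's inequality, all empirical means stay within their radii except with probability $2KV/T^3$. Since $T\ge V$, the failure event contributes at most $2K$ to the regret. Outside it, every index is at most the mean of its unit.

Pair the surplus and missing units as in Appendix E. In each pair, the surplus unit has index at most that of the missing unit. If the surplus unit has been observed $n\ge1$ times, the difference $\delta$ of their means therefore satisfies $\delta\le2\sqrt{2\ln T/n}$.

Under Assumption 1 we have $\delta\ge\Delta$. Summing over $n\le8\ln T/\Delta^2$ shows that each unit costs $O(\ln T/\Delta)$. On the instance of the theorem, $\delta=\Delta_i$ for the unit $(i,1)$, and $\delta=1/2$ for every other surplus unit. These cost $O(\ln T/\Delta_i)$ and $O(\ln T)$, respectively. ∎

## G Proof of Theorem 7

Fix $\epsilon\in(0,\Delta]$. Under $P_0$, each venue independently has liquidity $V$ or $0$ with equal probability. Under $P_i$, venue $i$ instead has liquidity $V$ with probability $1/2+\epsilon$.

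Let $\lambda_i$ be the likelihood ratio of $P_i$ to $P_0$ for the liquidities of the first $t-1$ rounds. Then $\mathbb E_0\lambda_i^2=(1+4\epsilon^2)^{t-1}$. Since $a_t/V$ is a probability vector,
$$\frac1K\sum_i\mathbb E_i\frac{a_{t,i}}V=\frac1K\,\mathbb E_0\sum_i\lambda_i\frac{a_{t,i}}V\le\frac1K\,\mathbb E_0\sqrt{\sum_i\lambda_i^2}\le\sqrt{\frac{e^{4\epsilon^2(t-1)}}K}.$$
If $t-1\le\ln K/(8\epsilon^2)$, this is at most $K^{-1/4}\le2^{-1/4}$. Averaged over $i$, each such round therefore has expected regret at least $0.159\,V\epsilon$ against sending everything to venue $i$.

For the first claim, take $\epsilon=\Delta$ and sum over the first $\lceil n_0\rceil$ rounds. Later rounds have nonnegative expected regret. Some $i$ thus gives
$$R_T\ge0.159\,V\Delta n_0\ge \frac{V\ln K}{51\Delta}.$$

For the second claim, use the same clean instances and set $\epsilon=\sqrt{\ln K/(8n)}\le\Delta$. In the first $n$ rounds, whenever the best venue has liquidity $V$, the adversary removes it with probability $(\Delta-\epsilon)/(1/2+\Delta)$. This reduces the advantage of that venue to $\epsilon$, at a total corruption of at most $V\Delta n$. Some $i$ then gives
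$$R_T\ge0.159\,V\epsilon n\ge\tfrac1{18}V\sqrt{n\ln K}=\tfrac1{18}\sqrt{C_nV\ln K/\Delta}.\qquad∎$$
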